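\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\lp}{\preccurlyeq}

\title{What Mutual-Information Gradient Ascent Learns:\\ A Step-Size Law for Stochastic Source Seeking with Mobile Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textit{A standard way to localize a source is to move sensors along the gradient of mutual information while a Bayesian filter updates the belief. This paper analyzes the resulting closed loop for smooth bounded signal models, Gaussian noise, a shared exact posterior, and step-sizes of order $t^{-a}$, $0<a\le1$. We prove that the sensors almost surely come to rest. Suppose that $k$ spatial derivatives of the field are needed to identify the source from the resting positions, under explicit rank and injectivity conditions. If $k\ge2$, suppose also that near those positions the field satisfies an elliptic equation of the form $\Delta h=F(x,h,\nabla h)$. Then, for almost every initial position and almost every perturbation of the prior in a specified family, the posterior variance is $t^{-\max\{1-ak,0\}+o(1)}$. The source is localized if $a<1/k$, and the variance stays bounded away from zero if $a>1/k$. In particular, with such an initialization, one robot localizes an isotropic source with a strictly decreasing profile for every $a<1$, without added excitation. In an identifiable planar model with two sources, one robot fails for every $a>1/2$, which is the range prescribed by stochastic approximation. The main tool is a comparison of volumes in the joint space of positions and beliefs.}
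\end{abstract}

\section{Introduction}
\label{sec:intro}
An insect that tracks an odor must choose where to sample next from the little it has sensed so far. A robot that looks for a gas leak, a fire, or a radio beacon faces the same choice. One rule has been proposed for both: keep a probability distribution over the source, and move so as to increase the mutual information (MI) between the source and the next measurement \cite{VVS,HT}.

In this paper we ask whether the gradient version of this rule finds the source, and how fast. The difficulty is that the objective depends on the past trajectory. Each measurement lowers the MI where it was taken, the gradient fades, and the sensors slow down. They may stop before they have seen enough. On the other hand, a place where a sensor has stayed for long tends to become a minimum of the MI, which repels it. The outcome depends on the balance of these two effects.

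The MI gradient was used for multi-robot control by Schwager et al.~\cite{SDRK}. Julian et al.~\cite{JASR} prove that such a controller converges between observations and is locally optimal. Our starting point is the work of Atanasov, Le Ny, and Pappas \cite{ALP}, who observe that one simulated measurement gives an unbiased estimate of the gradient. They analyze the resulting algorithm by stochastic approximation, with step-sizes satisfying $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. That analysis treats the MI as a fixed function and does not address the source estimate. Barbieri et al.~\cite{BCM} study a continuous-space version of infotaxis by expansions and simulation, and point out its self-repulsion. Zhang et al.~\cite{ZQTL} follow the gradient of a Fisher-information criterion. They outline a local analysis of the coupled estimator and controller and leave the full analysis open. Ziavras et al.~\cite{ZZSB} prove convergence of the belief on a finite grid, assuming that the planner revisits the relevant cells. They check this assumption for their gradient planner by simulation.

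In statistics, Paninski \cite{Pan} and Kujala \cite{Kuj} prove consistency and asymptotic optimality of designs that maximize the MI \emph{globally} at each step. Consistency survives approximate maximization \cite{Kuj}, but a robot that takes one small gradient step does not approximate the global maximum. It is also known that myopic controllers with a reward objective can stop learning too early \cite{LR,KZ}. We will see that this happens even when information is the only objective. We are not aware of an earlier result that determines the closed-loop estimation rate of MI gradient ascent.

\textbf{Contributions}: We analyze the single-sample algorithm of \cite{ALP} with $\gamma_t\propto t^{-a}$, for smooth bounded models in an unconstrained workspace, Gaussian noise, and a shared exact posterior. We show that the sensors \emph{come to rest}, and lie within $t^{-a/2+o(1)}$ of their limits at time $t$. We then find the \emph{exact exponent} of the posterior variance, $\max\{1-ak,0\}$, where $k$ is the number of derivatives of the field needed to identify the source at the limit. This holds for generic initial conditions whenever the limit is regular (Defs.~\ref{def:generic} and \ref{def:regular}). For $k\ge2$, regularity includes an elliptic equation, such as that of steady diffusion or a static potential. No persistent excitation, dither, or accurate initial estimate is assumed.

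Two observations supply the excitation. First, Bayes' rule translates the log-belief and so nearly preserves volume, whereas MI ascent expands volume for as long as the slope of the field is uncertain. Second, this expansion forces a Markov-type inequality for harmonic polynomials on the visited points, and the inequality can be iterated to reach higher derivatives.

Sec.~\ref{sec:prob} sets up the problem and Sec.~\ref{sec:closed} states the results. The rate is proved in Sec.~\ref{sec:analysis}. Sec.~\ref{sec:app} treats a single source, several sources, and a team in a harmonic field. The proof that the sensors come to rest and two supporting estimates are in the appendices.

\section{Problem Formulation}
\label{sec:prob}
Let $x_t=(x_{1,t},\dots,x_{n,t})\in(\R^d)^n$ be the positions of $n$ sensors, and let $y\in\Y\subset\R^m$ be the state of a static source. At times $t\ge1$ sensor $i$ measures
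\begin{equation}
z_{i,t}=h(x_{i,t},y)+v_{i,t}.
\end{equation}
Write $H(x,y):=(h(x_i,y))_{i\le n}$, and let $p(z\mid y,x)$ be the density of the joint measurement. The operators $\nabla$ and $\Delta$ act on position unless marked otherwise. We assume the following throughout.
\begin{enumerate}
\item[(A1)] The set $\Y$ is compact and convex, with nonempty interior. The function $h$ is smooth, and it and each of its derivatives are bounded on the product of $\R^d$ with a neighborhood of $\Y$.
\item[(A2)] The state $y$ has a positive $C^1$ prior density $p_0$ on $\Y$. The $v_{i,t}$ are independent standard Gaussians, independent of $y$.
\item[(A3)] The step-sizes are $\gamma_t=c(t+1)^{-a}$, with $c>0$ and $0<a\le1$.
\end{enumerate}
The team shares the posterior $p_t$ given $z_1,\dots,z_t$. Let $\av{\cdot}_t$ denote the average over a candidate state $y'\sim p_t$, and let $p_t(z\mid x):=\av{p(z\mid y',x)}_t$. The algorithm of \cite{ALP} draws $\bar y_t\sim p_t$ and a standard Gaussian $\xi_t\in\R^n$, using fresh randomness. It then moves, measures, and updates:
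\begin{align}
x_{t+1}&=x_t+\gamma_t\,\pi_t\bigl(H(x_t,\bar y_t)+\xi_t,\;x_t\bigr),\qquad
p_{t+1}(y')\propto p_t(y')\,p(z_{t+1}\mid y',x_{t+1}),\label{eq:alg}\\
\pi_t(z,x)&:=\Bigl\langle\frac{\nabla_xp(z\mid y',x)}{p_t(z\mid x)}\log\frac{p(z\mid y',x)}{p_t(z\mid x)}\Bigr\rangle_t.\notag
\end{align}
The expected direction of motion is the MI gradient \cite{SDRK,ALP}. Let $\F_t$ be generated by $z_1,\dots,z_t$ and the pairs $(\bar y_s,\xi_s)$ with $s<t$. The conditional density of $y$ given $\F_t$ is $p_t$, and conditioning also on $(\bar y_t,\xi_t)$ does not change it. The estimate and its conditional mean squared error are
\[
\hat y_t:=\av{y'}_t,\qquad \sigma_t^2:=\av{|y'-\hat y_t|^2}_t .
\]
No estimator based on the same data has conditional mean squared error below $\sigma_t^2$.

\begin{problem}[Closed-loop Source Seeking]
Decide for which step-sizes the algorithm \eqref{eq:alg} achieves $\sigma_t\to0$, and determine the rate.
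\end{problem}

We write $A_t\lp B_t$ if for every $\eta>0$ there is a finite $C$ such that $A_t\le Ct^\eta B_t$ for all large $t$. In pathwise statements, constants and the meaning of ``large'' may depend on the sample path. They never depend on the other free variables, such as $s\le t$, a polynomial $P$, or candidate states $y',y''$.

\section{Model-based Source Seeking in Closed Loop}
\label{sec:closed}
\subsection{The Sampled Gradient}
Fix a belief, with average $\av{\cdot}$, and let $D(x,y'):=H(x,y')-\av{H(x,\cdot)}$. Define
\[
V(x):=\av{|D|^2},\qquad W(x):=\sum_i\av{|\nabla_{x_i}D_i|^2},\qquad U(x):=\sum_i\Cov\bigl(h(x_i,\cdot),\Delta h(x_i,\cdot)\bigr).
\]
Thus $V$ is the total variance of the field at the sensors, $W$ is the total variance of its slope, and $\frac12\Delta V=W+U$. For the belief $p_t$ we write $D_t$, $V_t(x)$, $W_t(x)$, $U_t(x)$. When the argument is omitted, it is $x_t$.

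Let $G(x):=\pi(H(x,\bar y)+\xi,x)$ be the sampled direction, viewed as a function of $x$ with the belief, $\bar y$, and $\xi$ held fixed. The symbol $\Gamma$ denotes a factor of the form $Ce^{C|\xi|}$, where $C$ does not depend on the belief or on $x$ and may change from line to line. Such factors have all moments. The next lemma (Appendix A) shows that the algorithm approximately ascends $V/2$.

\begin{lemma}
\label{lem:expand}
Let $\zeta:=\xi+D(x,\bar y)$ and $G^0:=\av{(\zeta\cdot D)\,(\partial_xD)^T\zeta}$. For all $x$, $\xi$, and $\bar y\in\Y$,
\[
|G-G^0|\le\Gamma V,\qquad |G|\le\Gamma\sqrt V,\qquad |\partial_xG|\le\Gamma(W+\sqrt V).
\]
If $\bar y$ is drawn from the belief and $\xi$ is an independent standard Gaussian, then
\[
\E G=\tfrac12\nabla V+O(V),\qquad \E\dv G=W+U+O\bigl(V+\sqrt{VW}\bigr).
\]
\end{lemma}

\subsection{Convergence of the Sensors}
In stochastic approximation, the condition $\sum\gamma_t=\infty$ is meant to let the iterates travel as far as they need. Here the objective fades too quickly for that. We prove the following in Appendix C.

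\begin{theorem}
\label{thm:rest}
Under (A1)--(A3), for every initial position and prior, $x_t$ converges almost surely (a.s.) to a finite limit $x_\infty$, and $|x_t-x_\infty|\lp t^{-a/2}$. If $c\le1$, then $\E\sup_t|x_t-x_0|\le C\sqrt c$, where $C$ does not depend on $c$, $x_0$, or $p_0$.
\end{theorem}

\subsection{Convergence of the Estimate}
By Thm.~\ref{thm:rest}, a derivative of order $k$ at the resting positions affects the measurement at time $s$ by at most about $s^{-ak/2}$. The information collected about it is therefore at most about $\sum_{s\le t}s^{-ak}$. Our main result is that the algorithm attains this bound.

Some initial conditions must be excluded. For example, take an isotropic source in the plane, a prior that is symmetric about a line, and sensors that start on that line. The belief stays symmetric, the sensors stay on the line, and the source is never separated from its mirror image. A single random perturbation at time zero removes such examples.

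Enclose $\Y$ in the interior of a cube. Let $\phi_1,\phi_2,\dots$ be the real trigonometric basis of the cube, ordered by frequency and scaled to have maximum $1$. After a cutoff outside a neighborhood of $\Y$, we may take $h$ to be periodic in $y$. Fix any density $p$ as in (A2) and any $\epsilon>0$, and put
\[
p^\theta(y')\propto p(y')\exp\sum_j\theta_j\phi_j(y').
\]
Let $\nu$ be the law under which the $\theta_j$ are independent centered Cauchy variables with scales $\epsilon j^{-4}$. By Borel--Cantelli, $\nu$ is carried by $\{\sum_jj|\theta_j|<\infty\}$. On this set $p^\theta$ satisfies (A2), because $|\nabla_y\phi_j|\le Cj$. As $\epsilon\to0$, $p^\theta$ tends to $p$ in $C^1$ in probability.

\begin{definition}
\label{def:generic}
A statement holds for \emph{generic initial conditions} if, for each such $p$ and $\epsilon$, it holds with $p_0=p^\theta$ for almost every $(x_0,\theta)$ under $\mu:=\mathrm{Lebesgue}\otimes\nu$.
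\end{definition}

Let $J^j(x,y'):=(\partial^\alpha h(x_i,y'))_{i\le n,\,|\alpha|\le j}$ collect the spatial derivatives of order at most $j$. Let $N_j$ be the dimension of the space of harmonic polynomials on $\R^d$ of degree at most $j$. Then $N_j=2j+1$ for $d=2$ and $N_j=(j+1)^2$ for $d=3$.

\begin{definition}
\label{def:regular}
A pair $(x,y)$, with $y$ interior to $\Y$, is \emph{regular of order} $k\ge0$ if the level set $\{y'\in\Y:H(x,y')=H(x,y)\}$ has a neighborhood $\N$ in $\Y$ such that:
\begin{enumerate}
\item[(R1)] For some $b>0$, $|J^k(x,y')-J^k(x,y'')|\ge b|y'-y''|$ for all $y',y''\in\N$.
\item[(R2)] If $k\ge1$, then $\rank\partial_yJ^{k-1}(x,y)=nN_{k-1}<m$.
\item[(R3)] If $k\ge2$, there are a smooth $F:\R^d\times\R\times\R^d\to\R$ and a neighborhood of $\{x_1,\dots,x_n\}$ on which every $h(\cdot,y')$, $y'\in\N$, satisfies $\Delta h=F(\cdot,h,\nabla h)$.
\end{enumerate}
\end{definition}

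Condition (R1) says that $k$ derivatives identify the source. Condition (R2) says that $k-1$ derivatives do not, although their rank is as large as it can be (Sec.~\ref{sec:lower}). Hence $k$ is the least integer with $nN_k\ge m$. Condition (R3) covers the Laplace and Helmholtz equations and steady advection with isotropic diffusion and decay. It is preserved by a smooth sensor response with nonzero derivative, such as conversion to decibels.

\begin{theorem}
\label{thm:main}
Assume (A1)--(A3). For generic initial conditions, a.s. on the event that $(x_\infty,y)$ is regular of order $k$,
\[
\sigma_t^2=t^{-\max\{1-ak,\,0\}+o(1)}.
\]
If $ak<1$, then also $|\hat y_t-y|^2\lp t^{ak-1}$. If $ak>1$, then $\inf_t\sigma_t>0$. For $k\le1$, the upper bounds on $\sigma_t$ and $|\hat y_t-y|$ need only (R1) in place of regularity.
\end{theorem}

\section{Convergence Analysis}
\label{sec:analysis}
\subsection{Preliminaries on Bayesian Estimation}
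Let $\mathcal C$ consist of the functions $h(\cdot,y')-h(\cdot,y'')$ and $e\cdot\nabla_yh(\cdot,y')$, where $y',y''\in\Y$ and $|e|\le1$. For $0\le r<t$ put
\[
\|f\|_{r,t}^2:=\sum_{r<s\le t}\sum_if(x_{i,s})^2,\qquad
S_{r,t}(y'):=\sup_{f\in\mathcal C}\frac{\bigl|\sum_{r<s\le t}\sum_if(x_{i,s})\,(z_{i,s}-h(x_{i,s},y'))\bigr|}{\|f\|_{r,t}+1/t}.
\]
For $f=h(\cdot,y')-h(\cdot,y'')$, subtracting the two residuals gives $\|f\|_{0,t}^2\le(S_{0,t}(y')+S_{0,t}(y''))(\|f\|_{0,t}+1)$. Therefore
\begin{equation}
\label{eq:secant}
\|h(\cdot,y')-h(\cdot,y'')\|_{0,t}\le S_{0,t}(y')+S_{0,t}(y'')+1.
\end{equation}
The next lemma (Appendix B) uses the self-normalized and determinant arguments of adaptive regression \cite{LW,APS}. They are transferred to the posterior as in \cite{RVR}.

\begin{lemma}
\label{lem:resid}
Let $q\ge2$ and $\eta>0$.
\begin{enumerate}
\item[(i)] A.s., $S_{0,t}(y)\lp1$ and $\max_{r<t}\sup_{t'\ge t}\av{S_{r,t}^q}_{t'}\lp1$. These quantities are finite for each $t$.
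\item[(ii)] Let $\Omega_t:=\av{|D_t(x_{t+1},\cdot)|^q}_t^{2/q}$. Then $\E\sum_{t<T}(\Omega_t+V_t)\le CT^\eta$, where $C$ does not depend on $c$, $x_0$, or $p_0$. In particular, $\sum_{s\le t}V_s\lp1$ a.s.
\end{enumerate}
\end{lemma}

We record two consequences of Bayesian updating. For a fixed ball $B$, the mass $p_t(B)$ converges to $\mathbb P(y\in B\mid\F_\infty)$, which is a.s. positive on $\{y\in B\}$. Using rational balls and the positivity of each $p_t$, we find that a.s.
\begin{equation}
\label{eq:mass}
\inf_t\av{\chi}_t>0\quad\text{for every continuous }\chi\ge0\text{ with }\chi(y)>0.
\end{equation}
Next, let $\N$ be a neighborhood of the level set of $(x_\infty,y)$. By compactness, $\|h(\cdot,y')-h(\cdot,y)\|_{0,t}\ge b'\sqrt t$ for some $b'>0$, all large $t$, and all $y'\in\Y\setminus\N$. By \eqref{eq:secant}, Lemma~\ref{lem:resid}(i) with $q=4$, and Markov's inequality,
\begin{equation}
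\label{eq:local}
p_t(\Y\setminus\N)\lp t^{-2}.
\end{equation}

We also need a pathwise form of the van Trees inequality \cite{GL}. For a vector field $X$ on $\Y$, let
\[
f_X(\cdot,y'):=X(y')\cdot\nabla_yh(\cdot,y'),\qquad [X]_{r,t}:=\sup_{y'}\|f_X(\cdot,y')\|_{r,t}.
\]
Given $t$, let $0=t_0<t_1<\dots<t_l=t$ be the partition with $t_j=\min\{2^{j-1},t\}$ for $j\ge1$.

\begin{lemma}
\label{lem:vt}
A.s., for every $\eta\in(0,1)$ there is $C<\infty$ such that
\[
|\av{X\cdot\nabla_yg}_t|\le C\,\Var_t(g)^{1/2}\Bigl(\|X\|_{C^1}+\sum_{j=1}^lt_j^\eta\,[X]_{t_{j-1},t_j}\Bigr)
\]
for all $t\ge1$, all $g\in C^1(\Y)$, and all $C^1$ vector fields $X$ with compact support in the interior of $\Y$.
\end{lemma}
\begin{proof}
Integration by parts gives $\av{X\cdot\nabla_yg}_t=-\av{(g-\av g_t)(\dv X+X\cdot\nabla_y\log p_t)}_t$. Moreover,
\[
X\cdot\nabla_y\log p_t=X\cdot\nabla_y\log p_0+\sum_{s=1}^t\sum_if_X(x_{i,s},y')\,(z_{i,s}-h(x_{i,s},y')).
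\]
The $j$th block of the sum has absolute value at most $S_{t_{j-1},t_j}(y')\bigl([X]_{t_{j-1},t_j}+|X(y')|/t_j\bigr)$. Apply Cauchy--Schwarz and Lemma~\ref{lem:resid}(i), and note that $\sum_jt_j^{\eta-1}$ is bounded.
\end{proof}
The exceptional null set does not depend on $X$ or $g$. We may therefore choose both after seeing $x_\infty$ and $y$.

\subsection{Lower Bound}
\label{sec:lower}
Say that $(x,y)$ has a \emph{blind direction of order} $k$ if there is a $C^1$ vector field $X$ near $y$, with $X(y)\ne0$, such that $\partial_yJ^{k-1}(x,y')X(y')=0$ for all $y'$ near $y$. For $k=0$ the last condition is empty.

\begin{theorem}
\label{thm:lower}
For every initial position and prior, a.s. on the event that $(x_\infty,y)$ has a blind direction of order $k$, we have $t^{-\max\{1-ak,0\}}\lp\sigma_t^2$. If $ak>1$, then $\inf_t\sigma_t>0$ a.s. on this event.
\end{theorem}
\begin{proof}
The state $y$ is a.s. interior to $\Y$. Multiply $X$ by a cutoff equal to $1$ at $y$, so that $X$ is supported in the interior and $X(y')\cdot X(y)\ge0$ everywhere. Take $g(y')=X(y)\cdot y'$. By \eqref{eq:mass}, $\av{X\cdot\nabla_yg}_t$ is bounded away from zero. Taylor's theorem gives $|f_X(x_{i,s},y')|\le C|x_s-x_\infty|^k$, so Thm.~\ref{thm:rest} yields $[X]_{t_{j-1},t_j}\le Ct_j^{(1-ak)/2+\eta}$. By Lemma~\ref{lem:vt},
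\[
\sigma_t^{-1}\le C\Bigl(1+\sum_jt_j^{(1-ak)/2+2\eta}\Bigr).
\]
If $ak>1$, the sum is bounded for small $\eta$. Otherwise it is $O(t^{(1-ak)/2+2\eta})$.
\end{proof}

We now show that a regular pair $(x,y)$ of order $k\ge1$ has a blind direction. The same argument provides vector fields for the upper bound. For $y'$ near $y$, let $E_j(y'):=\ker\partial_yJ^j(x,y')$ and $E_{-1}:=\R^m$. Let $0\le j\le k$ and $e\in E_{j-1}(y')$. The Taylor terms of $f=e\cdot\nabla_yh(\cdot,y')$ at $x_i$ of degree less than $j$ vanish, and we claim that the term of degree $j$ is harmonic. This is trivial for $j\le1$. For $j\ge2$, differentiating (R3) in $y'$ gives $\Delta f=O(|f|+|\nabla f|)$. So $\Delta f(x_i+w)=O(|w|^{j-1})$, and the term of degree $j-2$ in $\Delta f$ vanishes, as claimed.

We obtain a linear map from $E_{j-1}(y')$ to the $n$-tuples of homogeneous harmonic polynomials of degree $j$, with kernel $E_j(y')$. Summing dimensions gives $\rank\partial_yJ^{k-1}\le nN_{k-1}$, with equality exactly when the maps with $j<k$ are all onto. By (R2), equality holds at $y$. It persists near $y$ because rank is lower semicontinuous. Hence the spaces $E_j(y')$, $j<k$, have constant dimension and vary smoothly, and the maps have smooth right inverses. Since $nN_{k-1}<m$, a nonzero section of $E_{k-1}$ is a blind direction.

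The right inverses give the following. For each sensor $i$ and each homogeneous harmonic polynomial $P_j$ of degree $j<k$, there is a smooth vector field $X=X_i(P_j)$ on a fixed neighborhood of $y$, linear in $P_j$, such that for every sensor $i'$
\begin{equation}
\label{eq:fields}
\begin{aligned}
f_X(x_{i'}+w,y')&=\delta_{ii'}P_j(w)+O(|P_j|\,|w|^{j+1}),\\
\nabla f_X(x_{i'}+w,y')&=\delta_{ii'}\nabla P_j(w)+O(|P_j|\,|w|^{j}).
\end{aligned}
\end{equation}
Here $|P|$ denotes the norm of the coefficients of a polynomial $P$. By (A1), the bounds hold for all $w\in\R^d$.

\subsection{Volume Expansion}
\label{sec:volume}
A sensor cannot remain at a minimum of the MI unless it is placed there very precisely. For a fixed objective, avoidance of unstable equilibria is classical \cite{Pem,LSJR}. Here the objective is random and reacts to the sensor, and we need a quantitative statement. We obtain one by following volumes in the joint space of positions and beliefs.

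\begin{theorem}
\label{thm:volume}
For generic initial conditions, a.s. $\ \sum_{s\le t}\gamma_s\bigl(\tfrac12W_s+U_s\bigr)\lp1$.
\end{theorem}
\begin{proof}
Write $p_s=p^{\theta_s}$, and realize $\bar y_s$ as a jointly measurable function of $\theta_s$ and an independent uniform seed. Let $\omega$ collect $y$, the seeds, and all $\xi_s$ and $v_s$. In Steps 1--3 we draw $y$ from $p$, so the law of $\omega$ does not depend on $(x_0,\theta_0)$. For fixed $\omega$, an iteration of \eqref{eq:alg} is a motion map $(x,\theta)\mapsto(x+\gamma_sG(x),\theta)$ followed by a Bayes map $(x,\theta)\mapsto(x,\theta+\tau)$. Here $\tau$ is the sequence of Fourier coefficients of
\[
y'\mapsto(H(x,y)+v_{s+1})\cdot H(x,y')-\tfrac12|H(x,y')|^2 .
\]
It does not depend on $\theta$. By (A1), $|\tau_j|\le C_M(1+|v_{s+1}|)j^{-M}$ for every $M$.

\emph{Step 1: the Bayes map.} Let $\kappa_j$ be the density of $\theta_j$ under $\nu$, and put $R(\theta,\tau):=\prod_j\kappa_j(\theta_j+\tau_j)/\kappa_j(\theta_j)$. The inequality $1+(u+w)^2\le(1+u^2)(1+|w|)^2$ gives
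\begin{equation}
\label{eq:cauchy}
|\log R(\theta,\tau)|\le2\sum_j\log\bigl(1+j^4|\tau_j|/\epsilon\bigr),
\end{equation}
and shows that the product converges uniformly in $\theta$. Thus $R(\cdot,\tau)\nu$ is the product measure with marginal densities $\kappa_j(\cdot+\tau_j)$. Consequently, for all measurable $g\ge0$,
\[
\int g(x,\theta+\tau)R(\theta,\tau)\,d\mu=\int g\,d\mu .
\]
Also $R(\theta,\tau)R(\theta+\tau,\tau')=R(\theta,\tau+\tau')$.

\emph{Step 2: null sets.} By Step 1, preimages of $\mu$-null sets under a Bayes map are null. We claim the same for every motion map, for almost every $\omega$. Fix $s,x,\bar y,\xi$. Choose a trigonometric polynomial whose maximum on $\Y$ is attained at a single interior point, and let $\theta$ move along a line in the direction of its coefficients. Then $\det(I+\gamma_s\partial_xG)$ is real analytic along the line. At one end the belief tends to a point mass, so $V,W\to0$, and the determinant tends to $1$ by Lemma~\ref{lem:expand}. Its zeros on the line are therefore isolated.

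The direction involves finitely many coordinates, so the determinant vanishes only for a $\nu$-null set of $\theta$. Given $\theta$, the pair $(\bar y_s,\xi_s)$ has a density. By Fubini, for almost every $\omega$, the determinant of each motion map is nonzero $\mu$-almost everywhere. The claim follows from the inverse function theorem, applied in $x$ for each fixed $\theta$.

\emph{Step 3: the Jacobian.} A.s. $|\xi_s|=O(\sqrt{\log s})$. Hence $\gamma_s\Gamma_s\to0$ for any factor $\Gamma_s=Ce^{C|\xi_s|}$. By Lemma~\ref{lem:expand} there is $s_0=s_0(\omega)$ such that $\gamma_s|\partial_xG|\le1/2$ for all $s\ge s_0$ and all $(x,\theta)$. From then on, each motion map is a diffeomorphism in $x$ with positive determinant. Let $A_s:=\partial_xG$ at step $s$ of the trajectory. Regard the later trajectory as a function of $(x_{s_0},\theta_{s_0})$, and take $g(x)=(1+|x|)^{-nd-1}$. Changing variables one map at a time gives
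\[
\int g(x_t)\,R(\theta_{s_0},\theta_t-\theta_{s_0})\prod_{s_0\le s<t}\det(I+\gamma_sA_s)\;d\mu(x_{s_0},\theta_{s_0})=\int g\,d\mu<\infty .
\]
Multiply by $t^{-2}$ and sum over $t$. It follows that the integrand is $O(t^2)$ for $\mu$-almost every $(x_{s_0},\theta_{s_0})$. By Step 2, this holds for almost every $(x_0,\theta_0)$.

By the law of large numbers, $|x_t|\le Ct$ and $|\theta_{t,j}-\theta_{s_0,j}|\le C_Mtj^{-M}$. Use $\log(1+u)\le u^\eta/\eta$ in \eqref{eq:cauchy}, with $0<\eta<1$ and $(M-4)\eta>1$. This gives $|\log R|\le Ct^\eta$, and hence
\begin{equation}
\label{eq:logdet}
\sum_{s_0\le s<t}\log\det(I+\gamma_sA_s)\lp1 .
\end{equation}
By Fubini and the equivalence of $p$ and $p^{\theta_0}$, the bound \eqref{eq:logdet} holds a.s. under (A2) for generic initial conditions.

\emph{Step 4: the trace.} Put $Z_t:=\sum_{s<t}\gamma_s(V_s+W_s)$. Since $W$ is bounded, Lemma~\ref{lem:expand} gives $|A_s|^2\le\Gamma_s(V_s+W_s)$. For $s\ge s_0$,
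\[
\log\det(I+\gamma_sA_s)\ge\gamma_s\tr A_s-C\gamma_s^2|A_s|^2 .
\]
The last terms sum to $O(1)+o(Z_t)$, because $\gamma_s\Gamma_s\to0$. The square-integrable martingale $\sum_{s<t}\gamma_s(\tr A_s-\E[\tr A_s\mid\F_s])$ has predictable variation at most $CZ_t$. Such a martingale converges where its variation is bounded, and is of smaller order than its variation elsewhere \cite[Ch.~12]{Wil}. So it too is $O(1)+o(Z_t)$. Finally, Lemma~\ref{lem:expand} gives $\E[\tr A_s\mid\F_s]\ge\frac34W_s+U_s-CV_s$. Combine these facts with \eqref{eq:logdet} and $\sum_{s\le t}V_s\lp1$.
\end{proof}

\subsection{Upper Bound}
\label{sec:upper}
Fix a sample path on which all of the preceding almost-sure statements hold. Suppose that $ak<1$, and that either $(x_\infty,y)$ is regular of order $k$, or $k\le1$ and (R1) holds. Sums over $s$ now start at $1$.

\paragraph{The slope is learned.} Let $y',y''\in\N$ and $f=h(\cdot,y')-h(\cdot,y'')$. If $k\ge2$, we subtract the two equations in (R3) and integrate the derivative of $F$ along a segment. Near each $x_{i,\infty}$ this gives
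\begin{equation}
\label{eq:linear}
\Delta f=\beta_1\cdot\nabla f+\beta_0f,
\end{equation}
with $\beta_0,\beta_1$ bounded in $C^k$ uniformly in $y',y''$. If $k\le1$, we use $|\Delta f|\le C|y'-y''|$ and the fact that (R1) persists near $x_\infty$ with constant $b/2$. In both cases, for $x$ near $x_\infty$,
\[
\sum_i|\Delta f(x_i)|^2\le C\sum_i\bigl(f(x_i)^2+|\nabla f(x_i)|^2\bigr).
\]
A variance is half the mean squared difference of two independent copies. So, for large $s$,
\[
|U_s|\le C\sqrt{V_s}\,\bigl(V_s+W_s+p_s(\Y\setminus\N)\bigr)^{1/2}\le\tfrac14W_s+CV_s+p_s(\Y\setminus\N).
\]
Thm.~\ref{thm:volume}, Lemma~\ref{lem:resid}(ii), and \eqref{eq:local} now give $\sum_{s\le t}\gamma_sW_s\lp1$. With $\ell:=t^{-a/2}$ and $B_t:=\sum_{s\le t}W_s$, it follows that
\begin{equation}
\label{eq:slope}
\ell^2B_t\lp1 .
\end{equation}

We need the same bound for $B_t':=\sum_{s\le t}W_t(x_s)$, in which all variances are taken under the latest belief. The law of total variance gives $\E[B'_{t+1}-W_{t+1}\mid\F_t]\le B'_t$. Also, $W_{t+1}(1+B_{t+1})^{-1-\eta}\le\int_{B_t}^{B_{t+1}}(1+u)^{-1-\eta}du$. Hence
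\[
B_t'(1+B_t)^{-1-\eta}+\eta^{-1}(1+B_t)^{-\eta}
\]
is a nonnegative supermartingale, and so is a.s. bounded. We may assume this on our path for all rational $\eta>0$. Together with \eqref{eq:slope}, \eqref{eq:secant}, and Lemma~\ref{lem:resid}(i), it yields
\begin{equation}
\label{eq:late}
\sum_{s\le t}\bigl(V_t(x_s)+\ell^2W_t(x_s)\bigr)\lp1 .
\end{equation}

\paragraph{Higher derivatives are excited.} Rescale the path of sensor $i$ by $u_{i,s}:=(x_{i,s}-x_{i,\infty})/\ell$. For a function $P$ on $\R^d$, put $\|P\|_i^2:=t^{-1}\sum_{s\le t}|P(u_{i,s})|^2$. Thm.~\ref{thm:rest} gives $\||u|^j\|_i^2\lp1+t^{aj-1}$. With $\delta:=\frac12\min\{a,1-ak\}>0$, we get
\begin{equation}
\label{eq:moments}
\|(1+|u|)^k\|_i\lp1,\qquad \ell\,\|(1+|u|)^{k+1}\|_i\lp t^{-\delta}.
\end{equation}
The next lemma says that the path cannot stay close to the zero set of a harmonic polynomial of low degree.

\begin{lemma}
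\label{lem:markov}
For each sensor $i$, we have $|P|\lp\|P\|_i$, uniformly over harmonic polynomials $P$ of degree less than $k$.
\end{lemma}
\begin{proof}
The case $k\le1$ is trivial. Otherwise, write $P=\sum_{j<k}P_j$ in homogeneous parts, which are harmonic. Let $\chi\ge0$ be a fixed smooth cutoff supported near $y$, with $\chi(y)=1$, and set
\[
X:=\chi\sum_{j<k}\ell^{-j}X_i(P_j).
\]
By \eqref{eq:fields}, at the point $x_{i',\infty}+\ell u$,
\[
f_X=\chi\bigl[\delta_{ii'}P(u)+O(\ell|P|(1+|u|)^k)\bigr],\qquad
\ell\,\nabla f_X=\chi\bigl[\delta_{ii'}\nabla P(u)+O(\ell|P|(1+|u|)^k)\bigr].
\]
Thus $[X]_{0,t}\lp\sqrt t\,(\|P\|_i+\ell|P|)$, by \eqref{eq:moments}. Since $ak<1$, we also have $\|X\|_{C^1}\le C\ell^{1-k}|P|\le C\sqrt t\,\ell|P|$.

Apply Lemma~\ref{lem:vt} at each time $s\le t$, taking for $g$ each component of $\nabla h(x_{i,s},\cdot)$. Then $X\cdot\nabla_yg$ is the corresponding component of $\nabla f_X(x_{i,s},\cdot)$, and $\Var_s(g)\le W_s$. By \eqref{eq:mass}, $\av\chi_s$ is bounded away from zero. We obtain
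\[
|\nabla P(u_{i,s})|\lp\ell\sqrt{tW_s}\,(\|P\|_i+\ell|P|)+\ell|P|(1+|u_{i,s}|)^k .
\]
Square, average over $s\le t$, and use \eqref{eq:slope} and \eqref{eq:moments}. The result is the Markov-type inequality
\begin{equation}
\label{eq:markov}
\|\nabla P\|_i\lp\|P\|_i+\ell|P| .
\end{equation}
Derivatives of harmonic polynomials are harmonic, so \eqref{eq:markov} can be iterated. It gives $\|\partial^\alpha P\|_i\lp\|P\|_i+\ell|P|$ for all $|\alpha|<k$.

By Chebyshev's inequality and \eqref{eq:moments}, there is an $s\le t$ such that $|u_{i,s}|\lp1$ and $\sum_\alpha|\partial^\alpha P(u_{i,s})|^2\le4\sum_\alpha\|\partial^\alpha P\|_i^2$. Expanding $P$ about this point gives $|P|\lp\|P\|_i+\ell|P|$. Since $\ell$ is a negative power of $t$, the last term is absorbed for large $t$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
The lower bounds follow from Thm.~\ref{thm:lower} and the discussion after it. The upper bound is trivial when $ak\ge1$, since $\Y$ is bounded. So let $ak<1$.

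Take $y',y''\in\N$ and $f=h(\cdot,y')-h(\cdot,y'')$. Let $f_i(u):=f(x_{i,\infty}+\ell u)$, let $P^i$ be its Taylor polynomial of degree $k$ at $0$, and put $\varrho:=\sum_i|P^i|$. By (R1),
\[
\ell^k|y'-y''|\le C\varrho .
\]
The derivatives of $f$ are $O(|y'-y''|)$. Hence $|f_i-P^i|\le C\varrho\,\ell|u|^{k+1}$ and $|\nabla(f_i-P^i)|\le C\varrho\,\ell|u|^k$ at every point $u$.

If $k\le1$, then $P^i$ is harmonic. If $k\ge2$, \eqref{eq:linear} becomes $\Delta f_i=\ell\beta_1\cdot\nabla f_i+\ell^2\beta_0f_i$, with coefficients evaluated at $x_{i,\infty}+\ell u$. Comparing Taylor coefficients up to degree $k-2$ gives $|\Delta P^i|\le C\ell|P^i|$. On a finite-dimensional space, the distance to the kernel of $\Delta$ is at most a constant times $|\Delta P^i|$. So in both cases there is a harmonic $\tilde P^i$ of degree at most $k$ with $|P^i-\tilde P^i|\le C\ell\varrho$. By \eqref{eq:moments},
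\[
\|f_i-\tilde P^i\|_i+\|\nabla(f_i-\tilde P^i)\|_i\lp t^{-\delta}\varrho .
\]

Lemma~\ref{lem:markov}, applied to the first derivatives of $\tilde P^i$, gives $|\tilde P^i-\tilde P^i(0)|\lp\|\nabla\tilde P^i\|_i$. The constant term satisfies $|\tilde P^i(0)|\le\|\tilde P^i\|_i+\|\tilde P^i-\tilde P^i(0)\|_i$. Using \eqref{eq:moments} again, we get $|\tilde P^i|\lp\|\tilde P^i\|_i+\|\nabla\tilde P^i\|_i$. Therefore
\[
\varrho\lp\sum_i\bigl(\|f_i\|_i+\|\nabla f_i\|_i\bigr)+t^{-\delta}\varrho .
\]
Absorbing the last term and squaring, we obtain, uniformly on $\N\times\N$,
\[
t\,\ell^{2k}|y'-y''|^2\lp\sum_{s\le t}\sum_i\bigl(f(x_{i,s})^2+\ell^2|\nabla f(x_{i,s})|^2\bigr).
\]
Integrate against $p_t\otimes p_t$. By \eqref{eq:late} and \eqref{eq:local}, $\sigma_t^2\lp t^{-1}\ell^{-2k}=t^{ak-1}$.

Finally, let $T=2^j$. Doob's inequality for the martingale $\hat y_t-\hat y_T$ gives $\E[\sup_{t\ge T}|\hat y_t-y|^2\mid\F_T]\le10\sigma_T^2$. By Markov's inequality and Borel--Cantelli, a.s. $\sup_{t\ge T}|\hat y_t-y|^2\le j^2\sigma_T^2$ for all large $j$. Hence $|\hat y_t-y|^2\lp t^{ak-1}$.
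\end{proof}

\section{Applications}
\label{sec:app}
\subsection{One Isotropic Source}
Let $m=d$ and $h(x,y)=\psi(|x-y|^2)$, where $\psi$ is smooth, $\psi'<0$ on $[0,\infty)$, and (A1) holds. This describes a signal strength that decreases with distance and saturates near the transmitter. One static sensor can learn only the range. One moving sensor learns the position, wherever it comes to rest.

\begin{corollary}
\label{cor:iso}
Let $n\ge1$ and $a<1$. For generic initial conditions, $\sigma_t^2+|\hat y_t-y|^2\lp t^{a-1}$ a.s. If $n=1$, $d\ge2$, and $0<a\le1$, then for generic initial conditions $\sigma_t^2=t^{a-1+o(1)}$ a.s. on $\{x_\infty\ne y\}$.
\end{corollary}
\begin{proof}
At any position $x_1$, the identity $y'=x_1-\nabla h/(2\psi'(\psi^{-1}(h)))$ recovers $y'\in\Y$ as a Lipschitz function of $(h,\nabla h)$. So (R1) always holds with $k=1$. If $n=1$ and $x_\infty\ne y$, then $\nabla_yh\ne0$, which gives (R2) for $d\ge2$.
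\end{proof}
In particular, the choice $\gamma_t=1/(t+1)$, offered as an example in \cite{ALP}, gives one sensor no polynomial rate on this event.

\subsection{Several Sources}
Identify the plane with $\mathbb C$, and consider $K$ equal sources $s_1,\dots,s_K$ with potential $\Phi(x)=-\sum_j\log|x-s_j|$. To avoid labeling them, let $y\in\Y\subset\mathbb C^K$ consist of the non-leading coefficients of $Q_y(x):=\prod_j(x-s_j)$. A sensor with a logistic response measures
\begin{equation}
\label{eq:Kmodel}
h(x,y)=\frac1{1+e^{-2\Phi(x)}}=\frac1{1+|Q_y(x)|^2}.
\end{equation}
This model satisfies (A1). It is identifiable, since $|Q_y|$ determines the roots and their multiplicities.

\begin{corollary}
\label{cor:K}
Let one sensor run \eqref{eq:alg} in the model \eqref{eq:Kmodel}.
\begin{enumerate}
\item[(i)] If $a<1/K$, then for generic initial conditions $\hat y_t\to y$ and $\sigma_t^2=t^{aK-1+o(1)}$, a.s. on the event that $x_\infty$ is not one of the sources.
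\item[(ii)] If $K\ge2$ and $a>1/K$, then $\inf_t\sigma_t>0$ a.s., for every initial position and every prior satisfying (A2).
\end{enumerate}
\end{corollary}
\begin{proof}
Write $Q_{y'}(x_\infty+w)=\sum_{j\le K}q_jw^j$ with $q_K=1$. Then $(q_0,\dots,q_{K-1})$ are affine coordinates for $y'$.

(i) Here $q_0(y)\ne0$, and we take $\N=\{y'\in\Y:|q_0(y')|\ge|q_0(y)|/2\}$. For $y'\in\N$ the potential is harmonic near $x_\infty$, and $h$ stays in a compact subinterval of $(0,1)$. The chain rule gives
\[
\Delta h=\frac{1-2h}{h(1-h)}|\nabla h|^2,
\]
so (R3) holds after a cutoff in $h$. We also have
\[
\tfrac12\log(1/h-1)=\log|q_0|+\operatorname{Re}\log\Bigl(1+\sum_{j\ge1}(q_j/q_0)w^j\Bigr).
\]
Hence, for $j\le K$, the vectors $J^j$ and $(|q_0|,q_1/q_0,\dots,q_j/q_0)$ are smooth functions of each other. For $j=K-1$ the rank is $2K-1=N_{K-1}<2K$, which is (R2). For $j=K$ the last entry is $1/q_0$. So $y'$ is a smooth function of $J^K$, which gives (R1) on the compact set $\N$. Apply Thm.~\ref{thm:main}.

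(ii) Let $X$ be the vector field $(\mathrm iq_0,\dots,\mathrm iq_{K-1})$. The derivative of $|Q|^2$ along $X$ is
\[
2\operatorname{Re}\bigl(\mathrm i\,\overline Q\,(Q-w^K)\bigr)=-2\operatorname{Re}\bigl(\mathrm i\,\overline Q\,w^K\bigr)=O(|w|^K).
\]
So $X$ is a blind direction of order $K$ unless $X(y)=0$. That requires all sources to coincide, which has probability zero for $K\ge2$. Apply Thm.~\ref{thm:lower}.
\end{proof}
Under (A3), the conditions $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$ mean that $a>1/2$. With any such step-sizes, the whole infinite record of one sensor fails to determine two sources in this model.

\subsection{A Team in a Harmonic Field}
The field of distant sources is often modeled by a truncated expansion. Let $k\ge1$ and $M=nk$. On an open disc in $\mathbb C$, let $h(x,y)=\operatorname{Re}\sum_{j=0}^My_jx^j$ with $y_0$ real, and cut $h$ off smoothly outside the disc. Then $m=2M+1$.

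Every configuration of $n$ distinct points in the disc is regular of order $k$ at every interior $y$. Indeed, $h$ is harmonic and linear in $y$. If $J^k=0$, the complex derivative of the polynomial has $M$ zeros and degree less than $M$. The polynomial is then constant, hence zero, and (R1) follows. Hermite interpolation gives $\rank\partial_yJ^{k-1}=n(2k-1)<m$, which is (R2).

If the sensors start at distinct points of the disc and $c\le1$, Thm.~\ref{thm:rest} shows that the limit is regular with probability at least $1-C\sqrt c$, where $C$ depends on $x_0$. On this event, for generic initial conditions, the critical exponent is $a=n/M$. Below it, $\sigma_t^2=t^{aM/n-1+o(1)}$. In this model, doubling the team has the same effect on the exponent as halving $a$, provided the team size still divides $M$.

\section{Conclusion}
We analyzed MI gradient ascent together with the Bayesian filter that drives it. With polynomially decaying step-sizes, the sensors come to rest. For generic initial conditions and a regular limit, their remaining motion extracts all that its size allows, up to a factor $t^{o(1)}$. Each derivative of the field needed to identify the source costs one factor of the step-size in the information collected. The usual stochastic approximation conditions are therefore a poor guide here: the exponent $a$ should lie below $1/k$, and smaller values approach the parametric rate.

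Several cases are not settled by our results. At $ak=1$ we show that there is no polynomial rate, but we do not decide consistency. For $k\ge2$ and fields that satisfy no elliptic equation, we have only the lower bound of Thm.~\ref{thm:lower}. We do not prove that non-regular limits have probability zero. Constant step-sizes, workspace constraints, particle filters, and the distributed averaging of beliefs used in \cite{ALP} also remain to be analyzed.

\appendix
\section*{Appendix A: Proof of Lemma \ref{lem:expand}}
At $z=H(x,\bar y)+\xi$ we have $z-H(x,y')=\zeta-D$. So the likelihood ratio $p(z\mid y',x)/\av{p(z\mid\cdot,x)}$ equals $e^\lambda$, where
\[
\lambda:=\zeta\cdot D-\tfrac12|D|^2-\Lambda,\qquad \Lambda:=\log\bigl\langle e^{\zeta\cdot D-|D|^2/2}\bigr\rangle .
\]
The block of $G$ that belongs to sensor $i$ is $G_i=\av{\nabla h(x_i,y')\,(\zeta_i-D_i)\lambda e^\lambda}$.

By (A1), $D$ and its derivatives are bounded, so $|\Lambda|\le C(1+|\xi|)$. Since $\av D=0$,
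\[
e^\Lambda-1=\bigl\langle e^{\zeta\cdot D-|D|^2/2}-1-\zeta\cdot D\bigr\rangle .
\]
The integrand and its $\zeta$-derivative are bounded by $\Gamma|D|^2$, and its $D$-derivative is bounded by $\Gamma|D|$. It follows that
\begin{equation}
\label{eq:Lambda}
|\Lambda|\le\Gamma V,\qquad|\partial_x\Lambda|\le\Gamma(V+\sqrt{VW}),\qquad|e^\lambda-1|\le\Gamma(|D|+V).
\end{equation}

Regard $\Psi_i:=(\zeta_i-D_i)\lambda e^\lambda-\zeta_i\,\zeta\cdot D$ as a smooth function of independent variables $(\zeta,D,\Lambda)$. Both $\Psi_i$ and $\partial_D\Psi_i$ vanish at $D=0$, $\Lambda=0$, for every $\zeta$. On the range of interest, Taylor's theorem gives
\[
|\Psi_i|+|\partial_\zeta\Psi_i|\le\Gamma(|D|^2+|\Lambda|),\qquad|\partial_D\Psi_i|\le\Gamma(|D|+|\Lambda|),\qquad|\partial_\Lambda\Psi_i|\le\Gamma .
\]
Because $\av D=0$, we have $G_i-G_i^0=\av{\nabla h(x_i,y')\Psi_i}$. The chain rule, Cauchy--Schwarz, and \eqref{eq:Lambda} yield
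\[
|G-G^0|\le\Gamma V,\qquad|\partial_x(G-G^0)|\le\Gamma(V+\sqrt{VW}).
\]

Finally, $G_i^0=\sum_j\zeta_i\zeta_jC_{ij}$, where $C_{ij}:=\av{D_j\nabla_{x_i}D_i}$. These vectors satisfy $|C_{ij}|\le\sqrt{VW}$ and $|\partial_xC_{ij}|\le C(W+\sqrt V)$. Since $V$ and $W$ are bounded, the remaining pointwise bounds follow. Differentiating $\zeta_i\zeta_j$ contributes at most $\Gamma\sqrt{VW}$ to $\dv G^0$. The two expectations now follow from
\[
\E\zeta_i\zeta_j=\delta_{ij}+O(V),\qquad C_{ii}=\tfrac12\nabla_{x_i}V,\qquad\sum_i\dv_{x_i}C_{ii}=W+U.\tag*{$\blacksquare$}
\]

\section*{Appendix B: Proof of Lemma \ref{lem:resid}}
(i) For a fixed $f\in\mathcal C$, let $Y_f:=\sum_{r<s\le t}\sum_if(x_{i,s})v_{i,s}$. The position $x_s$ is chosen before $v_s$ is drawn, so
\[
\E\exp\bigl(\lambda Y_f-\tfrac12\lambda^2\|f\|_{r,t}^2\bigr)=1\qquad\text{for all }\lambda\in\R .
\]
The class $\mathcal C$ is Lipschitz in $2m$ bounded parameters. It therefore has a $t^{-2}$-net in the supremum norm with at most $(2t)^C$ elements. Let $Z$ be the sum of the above exponentials over this net and over $\lambda=\pm2^j$, $|j|\le C\log(2t)$. Then $\E Z\le(2t)^{C'}$.

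For $f$ in the net, choose $\lambda$ with the sign of $Y_f$ and with $\frac12<|\lambda|(\|f\|_{r,t}+1/t)\le1$. This gives $|Y_f|\le(2\log Z+1)(\|f\|_{r,t}+1/t)$. Replacing a general $f$ by its nearest net point changes $Y_f$ by at most $t^{-2}\sum|v_{i,s}|$, and $\|f\|_{r,t}$ by at most $\sqrt n/t$. Thus
\[
S_{r,t}(y)\le C\Bigl(1+\log_+Z+t^{-1}\sum_{s\le t}\sum_i|v_{i,s}|\Bigr),\qquad\E S_{r,t}(y)^q\le C_q\log^q(2t).
\]

For $t'\ge t$, the process $\av{S_{r,t}^q}_{t'}=\E[S_{r,t}(y)^q\mid\F_{t'}]$ is a nonnegative martingale, so its supremum is a.s. finite. The supremum exceeds $t^4$ with probability at most $C_qt^{-4}\log^q(2t)$, and so does $S_{r,t}(y)^q$. These probabilities are summable over $r<t$ and $t$. Apply Borel--Cantelli with arbitrarily large $q$, and then Jensen's inequality.

(ii) Since $\Omega_t$ increases with $q$, we may take $q\ge2/\eta$, and we may assume $\eta<1$. Truncate the Fourier series of $h(x,\cdot)$ after $L=\lceil T^\eta\rceil$ terms, and let $\varphi(x)\in\R^L$ be the vector of coefficients. By (A1), $|\varphi|\le C$ and the truncation error is at most $C/T$. So every $f=h(\cdot,y')-h(\cdot,y'')$ has the form $f=\varphi\cdot\beta+O(1/T)$ with $|\beta|^2\le4L$. Put
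\[
M_t:=L^{-1}I+\sum_{s=1}^t\sum_i\varphi(x_{i,s})\varphi(x_{i,s})^T,\qquad
\alpha_t:=\min\Bigl\{1,\sum_i\varphi(x_{i,t+1})^TM_t^{-1}\varphi(x_{i,t+1})\Bigr\}.
\]
Since $\det M_{t+1}\ge(1+\alpha_t)\det M_t$, we have $\sum_{t<T}\alpha_t\le CL\log(2T)$ on every path.

For $t<T$ we have $\beta^TM_t\beta\le C(1+\|f\|_{0,t}^2)$, with the conventions $\|f\|_{0,0}=S_{0,0}=0$. Cauchy--Schwarz and the boundedness of $f$ give
\[
\sum_if(x_{i,t+1})^2\le C\alpha_t(1+\|f\|_{0,t}^2)+CT^{-2}.
\]
Take $y',y''$ independent with law $p_t$. By Jensen's inequality and \eqref{eq:secant},
\[
\Omega_t\le C\alpha_t\bigl(1+\av{S_{0,t}^q}_t^{2/q}\bigr)+CT^{-2}.
\]
Moreover, $\E\max_{t<T}\av{S_{0,t}^q}_t^{2/q}\le\bigl(\sum_{t<T}\E S_{0,t}(y)^q\bigr)^{2/q}\le CT^{\eta}\log^2(2T)$. Hence $\E\sum_{t<T}\Omega_t\le CT^{3\eta}$, and $\eta$ is arbitrary. The law of total variance gives $\E V_{t+1}\le\E V_t(x_{t+1})\le\E\Omega_t$. The almost-sure bound follows from Borel--Cantelli along $T=2^j$.\hfill$\blacksquare$

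\section*{Appendix C: Proof of Thm. \ref{thm:rest}}
Fix $T\ge2$ and put $\varepsilon:=1/T$. We follow $\log(V_t+\varepsilon)$ for $T\le t\le2T$. This quantity has a range of length $O(\log T)$. Motion raises it, and measurements can lower it only by a limited total amount. All constants below are independent of $x_0$ and $p_0$, and are uniform for $c$ in a bounded interval.

If $V,V'$ lie in a fixed bounded subset of $[0,\infty)$ and $V'-V\ge\vartheta(V+\varepsilon)$, then
\begin{equation}
\label{eq:log}
\log(V'+\varepsilon)-\log(V+\varepsilon)\ge\vartheta-C\vartheta^2\log T .
\end{equation}
For $\vartheta\ge-1/2$ this follows from $\log(1+\vartheta)\ge\vartheta-\vartheta^2$. For $\vartheta<-1/2$ it holds because the left side is at least $-C'\log T$.

\paragraph{The motion step.} Condition on $\F_t$ and drop the index $t$. Let $w:=\gamma G$ and $A:=\av{|(\partial_xD)w|^2}$. Expanding $D(x+w)=D+(\partial_xD)w+O(|w|^2)$ gives
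\[
V(x+w)\ge V+\nabla V\cdot w+\tfrac12A-C\sqrt V|w|^2-C|w|^4 .
\]
By Lemma~\ref{lem:expand}, $|w|^4\le\Gamma V^2$. The form of $G^0$ gives
\[
G^0\cdot w=\av{(\zeta\cdot D)\,(\zeta\cdot(\partial_xD)w)}\le|\zeta|^2\sqrt{VA},
\]
so $|w|^2=\gamma G\cdot w\le\Gamma(\sqrt{VA}+V^{3/2})$. Hence $C\sqrt V|w|^2\le\frac12A+\Gamma V^2$, and
\[
V(x+w)\ge V+\nabla V\cdot w-\Gamma V^2 .
\]
Put $\vartheta:=(\nabla V\cdot w-\Gamma V^2)/(V+\varepsilon)$ and $\Xi:=|\nabla V|^2/(V+\varepsilon)$. By Lemma~\ref{lem:expand} and Young's inequality,
\[
\E\vartheta\ge\tfrac14\gamma\Xi-CV,\qquad\E\vartheta^2\le C\gamma^2\Xi+CV .
\]
Since $\gamma_T\log T\to0$, there is a $T_0$ such that, for $T\ge T_0$, \eqref{eq:log} bounds the expected change of the logarithm in this step from below by
\[
\tfrac18\gamma_t\Xi_t-CV_t\log T .
\]

\paragraph{The measurement step.} Condition also on $(\bar y_t,\xi_t)$. Write $D=D_t(x_{t+1},\cdot)$, $V=V_t(x_{t+1})$, and $V'=V_{t+1}(x_{t+1})$. The ratio $p_{t+1}/p_t$ is the function $e^\lambda$ of Appendix A, with $(y,v_{t+1})$ in place of $(\bar y,\xi)$. It has conditional mean $1$ at every $y'$, and
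\[
V'-V=\av{(e^\lambda-1)|D|^2}_t-|\av{(e^\lambda-1)D}_t|^2 .
\]
By \eqref{eq:Lambda} and $V^2\le C\av{|D|^3}_t$, we get $\E(V'-V)\ge-CV^2$ and $|V'-V|\le\Gamma\av{|D|^3}_t$. For $q>3$, H\"older's inequality gives
\[
\av{|D|^3}_t\le V^{\frac{q-3}{q-2}}\,\Omega_t^{\frac q{2(q-2)}}\le C(V+\varepsilon)\,T^{\frac1{q-2}}\,\Omega_t^{1/2}.
\]
Use \eqref{eq:log} with $\vartheta=(V'-V)/(V+\varepsilon)$, and note that $V\le\Omega_t$. The expected change of the logarithm in this step is at least $-CT^{2/(q-2)}\Omega_t\log T$.

\paragraph{The displacement.} Add both steps over $T\le t<2T$. Lemma~\ref{lem:resid}(ii), with $q$ large, gives $\E\sum\gamma_t\Xi_t\le CT^\eta$ for every $\eta>0$. By Cauchy--Schwarz,
\[
\E\sum\gamma_t|\nabla V_t(x_t)|\le\Bigl(\E\sum\gamma_t\Xi_t\Bigr)^{1/2}\Bigl(\E\sum\gamma_t(V_t+\varepsilon)\Bigr)^{1/2}\le C\sqrt{\gamma_T}\,T^\eta .
\]
By Lemma~\ref{lem:expand}, $x_{t+1}-x_t$ is the sum of $\frac12\gamma_t\nabla V_t(x_t)$, a term of size $O(\gamma_tV_t)$, and a martingale difference with conditional variance $O(\gamma_t^2V_t)$. By Lemma~\ref{lem:resid}(ii) and Doob's inequality, the last two contribute at most $C\gamma_TT^\eta$ to the expected maximal displacement. Therefore, for $T\ge T_0$,
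\[
\E\max_{T\le t\le2T}|x_t-x_T|\le C\sqrt c\;T^{-a/2+\eta}.
\]
The finitely many earlier steps have total expected length at most $Cc$. Summing over dyadic $T$, with $\eta<a/4$, proves convergence and the bound on $\E\sup_t|x_t-x_0|$. Summing with weights $T^{a/2-2\eta}$ shows that a.s. the displacement over $[T,2T]$ is $O(T^{-a/2+2\eta})$. Hence $|x_t-x_\infty|\lp t^{-a/2}$.\hfill$\blacksquare$

\end{document}
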